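\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}

\title{\LARGE \bf A simpler proof of the trade-off between rationality and connectivity on nested regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with bounded rationality may coordinate more reliably when links are added to their network. For $N$ agents using log-linear learning in a task allocation game of difficulty $\theta$ on a $K$-regular graph, a theorem of Zhang and Vasconcelos states that the stationary probability of the optimal action profile increases with the rationality $\beta$. For $\beta>0$ and $K>N/(2\theta)$, it also increases when links are added to reach the next feasible degree. For $\theta>0$, the case argued in their paper, we read the theorem off a single edge-counting identity, with no matrices, norm estimates or parity cases. The hypothesis also admits every $\theta<0$. This case was omitted as symmetric, but the termwise comparison fails for $\theta$ near zero, so we give a separate, longer proof. Finally, we show that the theorem is false if the two graphs are not required to be nested.
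\end{abstract}

\section{Introduction}

An agent with bounded rationality sometimes plays an action that is not a best response to its neighbors. A network of such agents never settles at the optimal action profile, and its performance is measured by the fraction of time it spends there. A designer can try to raise this fraction by making the agents more rational or by giving them more neighbors.

Zhang and Vasconcelos \cite[Theorem 3]{ZV} studied both options for a potential game \cite{MS} on a regular graph under \textit{Log-Linear Learning} (LLL) \cite{Blume}. They found that both help once the degree exceeds a threshold. Their argument locates the optimal profile by a spectral relaxation and differentiates its probability with respect to the rationality. It then writes the larger adjacency matrix in terms of the smaller one and permutation matrices, and estimates quadratic forms by operator norms, once for each parity of $N$.

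Two later papers treat a variant in which the payoffs are not divided by the degree. Wang, Akyol and Vasconcelos \cite[Theorem 3]{WAV} use the same matrix estimates. In \cite[Theorem 2]{ZV2}, which is closest in spirit to our proof, one edge is added and the partition functions are compared term by term. In that variant a new link leaves the payoffs on the old links unchanged, whereas in the game of \cite{ZV} it dilutes them.

Our main observation is that the threshold of \cite{ZV} is a sign condition. For $\theta>0$, it says exactly that every edge with an active endpoint lowers the potential, and dilution only lowers it further. The optimal profile and the monotonicity in the degree are then visible in one formula. Writing the potential as a sum over edges and comparing term by term are ideas from \cite{ZV,ZV2}. What we remove are the spectral argument and the estimates.

The hypothesis $K>N/(2\theta)$ also holds for all $\theta<0$, a case that \cite{ZV} omits as symmetric. For small $|\theta|$ it is not symmetric, and we know of no earlier proof. Ours combines the reparameterization and moment positivity used for loop series \cite{CC,SWW} with a hypercontractive inequality for a biased bit, of the kind found in \cite{Ole}. We prove the forms of both that we need. Neither is used for $\theta>0$.

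Section II describes the game, and Section III gives the counting identity. Section IV states the theorem and contains the short proof. Section V supplies the case $\theta<0$. Section VI shows that nestedness cannot be dropped, and Section VII concludes.

\section{Problem setup}

Let $\G$ be a simple undirected $K$-regular graph on $[N]\Equaldef\{1,\dots,N\}$, with $K\geq2$, edge set $\mathcal{E}(\G)$ and neighborhoods $\mathcal{N}_i$. We do not need $\G$ to be connected. Given a task difficulty $\theta\in\mathbb{R}$, put $t\Equaldef\theta/N$. In the game of \cite{ZV}, agent $i$ chooses $a_i\in\{0,1\}$ and receives
\begin{equation}
U_i(a_i,a_{-i})=a_i\Big(\frac1K\sum_{j\in\mathcal{N}_i}a_j-Kt\Big).
\end{equation}
Agent $i$ is \textit{active} if $a_i=1$. We write $|a|$ for the number of active agents, and $e_1(a)$ and $e_2(a)$ for the numbers of edges with exactly one and exactly two active endpoints. The constant profiles are $\mathbf{0}$ and $\mathbf{1}$.

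\section{An edge-count form for the potential function}

\begin{proposition}\label{prop:potential}
The function $\Phi(a)\Equaldef e_2(a)/K-Kt|a|$ is an exact potential for the game, and
\begin{equation}\label{eq:count}
-\Phi(a)=t\,e_1(a)+\Big(2t-\frac1K\Big)e_2(a).
\end{equation}
\end{proposition}

\begin{proof}
Activating agent $i$ changes both $\Phi$ and $U_i$ by $\frac1K\sum_{j\in\mathcal{N}_i}a_j-Kt$. Counting the active endpoints of all edges gives $K|a|=e_1(a)+2e_2(a)$, and \eqref{eq:count} follows.
\end{proof}

\section{Trade-off between rationality and connectivity}

\subsection{Log-Linear Learning}

Under LLL with rationality $\beta\geq0$, at each step a uniformly chosen agent $i$ redraws its action with probabilities proportional to $e^{\beta U_i(\cdot,a_{-i})}$. This chain is irreducible, and by detailed balance its stationary distribution is proportional to $e^{\beta\Phi}$ \cite{Blume}. The stationary probability $g(\beta,\G)$ of a maximizer $a^\star$ of $\Phi$ therefore satisfies
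\begin{equation}\label{eq:g}
\frac{1}{g(\beta,\G)}=\sum_{a\in\{0,1\}^N}e^{-\beta(\Phi(a^\star)-\Phi(a))}.
\end{equation}

In \cite{ZV} this probability is written $g(\beta,K)$, and the graph of the next degree is obtained from $\G$ by adding edges and relabeling the agents (see also \cite[Lemma 2]{WAV}). Relabeling does not change \eqref{eq:g}, so we may assume that the larger graph contains $\G$.

\subsection{The monotonicity theorem}

\begin{theorem}\label{thm:main}
For every $\theta$, the function $g(\beta,\G)$ is strictly increasing in $\beta\geq0$. Moreover, let $\beta>0$, $\theta\neq0$ and $K>N/(2\theta)$. If $\Hh$ is an $L$-regular graph on $[N]$ containing $\G$, with $L\in\{K+1,K+2\}$, then
\begin{equation}\label{eq:main}
g(\beta,\G)<g(\beta,\Hh).
\end{equation}
\end{theorem}

\vspace{5pt}

\begin{proof}
Every term of \eqref{eq:g} is nonincreasing in $\beta$. Some term is strictly decreasing, because $\Phi$ is not constant: the effect of activating an agent depends on its neighbors. This proves the first claim.

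Let $\theta>0$. The hypothesis reads $2t>1/K$, so both coefficients in \eqref{eq:count} are positive. Hence $a^\star=\mathbf{0}$ and
\begin{equation}\label{eq:key}
\frac{1}{g(\beta,\G)}=\sum_{a}e^{-\beta\left[t\,e_1(a)+(2t-1/K)\,e_2(a)\right]}.
\end{equation}
On passing to $\Hh$, the counts $e_1(a)$ and $e_2(a)$ cannot decrease, and $2t-1/K$ increases to $2t-1/L$. No term of \eqref{eq:key} increases, and the term $a=\mathbf{1}$ strictly decreases. This gives \eqref{eq:main}.

The case $\theta<0$ is proved in Section V.
\end{proof}

\vspace{5pt}

\begin{remark}
The choices $L=K+1$ and $L=K+2$ give parts (i) and (ii) of \cite[Theorem 3]{ZV}. For $\theta>0$ the proof allows any $L>K$. The value $\beta=0$ has to be excluded from \eqref{eq:main}, since $g(0,\G)=2^{-N}$ for every graph.
\end{remark}

\begin{remark}[Existence of $\Hh$]
For odd $N$ and $K\leq N-3$, the complement of $\G$ is regular of positive even degree. It has a $2$-factor by Petersen's theorem \cite{Diestel}, so $\Hh$ exists. For even $N$, an extension of degree $K+1$ exists exactly when the complement has a perfect matching. Dirac's theorem \cite{Diestel} guarantees one for $K<N/2$. For larger $K$ there may be none, as for the complete bipartite graph on $3+3$ vertices. The construction of \cite{ZV,WAV} then yields no simple graph to compare with.
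\end{remark}

\section{Negative task difficulty}

Let $t<0$. Since $e_2(\mathbf{1})-e_2(\mathbf{1}-a)=K|a|-e_2(a)$, we have
\begin{equation}\label{eq:flip}
\Phi(\mathbf{1})-\Phi(\mathbf{1}-a)=(1+K|t|)\,|a|-\frac{e_2(a)}{K}.
\end{equation}
This is positive for $a\neq\mathbf{0}$, because $e_2(a)\leq K|a|/2$. Thus $a^\star=\mathbf{1}$ and
\begin{equation}\label{eq:gZ}
\frac{1}{g(\beta,\G)}=Z_\G\big(e^{-\beta(1+K|t|)}\big),
\end{equation}
where $Z_\G(\lambda)\Equaldef\sum_a\lambda^{|a|}e^{\beta e_2(a)/K}$. The same holds for $\Hh$, with its own edges and with $L$ in place of $K$.

The right side of \eqref{eq:flip} is $|a|$ plus the right side of \eqref{eq:count} at $|t|$. So the short proof applies again if $2|t|>1/K$. However, if only the two endpoints of a new edge are active in $a$, then passing to $\Hh$ changes \eqref{eq:flip} by $2(L-K)|t|-1/L$, which is negative for small $|t|$. Some terms then move the wrong way. We will instead delete the new edges one at a time, using H\"older's inequality to move their weight onto adjacent edges.

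\subsection{An inequality for one edge}

\begin{lemma}\label{lem:edge}
Let $\beta>0$ and $0<\lambda\leq e^{-\beta}$. There exist $p\in(0,\frac12)$ and $\tau,C>0$ for which $\psi(u,v)\Equaldef1+\tau(u-p)(v-p)$ is positive on $\{0,1\}^2$ and the following hold. Here $X,Y$ are independent with the Bernoulli$(p)$ law $\pi$.

(a) $\pi(u)\pi(v)\psi(u,v)^K=C\lambda^{u+v}e^{\beta uv}$.

(b) If $0\leq J\leq1/K$, $\sigma=1-J/2$, and $f,h$ are positive functions on $\{0,1\}$, then
\[
\E\big[\psi(X,Y)^{KJ}f(X)^\sigma h(Y)^\sigma\big]\leq\big(\E f(X)\,\E h(Y)\big)^\sigma.
\]
\end{lemma}

\vspace{5pt}

\begin{proof}
Put $w=e^{\beta/K}$. By the intermediate value theorem, some $R\in(1,w)$ satisfies
\begin{equation}\label{eq:R}
R-1=\lambda R^{K-1}(w-R).
\end{equation}
Let $x_0=\lambda R^K<1$ and $p=x_0/(1+x_0)$. For $c>0$, the function $\psi(u,v)=c\,w^{uv}R^{-u-v}$ satisfies (a) with $C=(1-p)^2c^K$, and \eqref{eq:R} is equivalent to
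\begin{equation}\label{eq:rows}
\psi(0,0)+x_0\psi(0,1)=\psi(1,0)+x_0\psi(1,1).
\end{equation}
We can therefore choose $c$ so that $\E\psi(u,Y)=1$ for both values of $u$. Then $\psi-1$ has mean zero in each variable, so it equals $\tau(u-p)(v-p)$ for some $\tau$. Finally, $\tau p=\psi(0,0)-\psi(0,1)>0$.

We prove (b) first for $J=1/K$, where $\sigma$ equals $\rho\Equaldef1-1/(2K)>1/2$. Since $\tau>0$, the kernel $\psi$ is positive semidefinite, and by Cauchy--Schwarz it suffices to take $h=f$. Scale $f$ so that $\pi(0)f(0)=1$, and let $x=\pi(1)f(1)$. The left side of (b) divided by the right side is
\[
Q(x)=\frac{m_{00}+2m_{01}x^\rho+m_{11}x^{2\rho}}{(1+x)^{2\rho}},
\]
where $m_{uv}=\psi(u,v)(\pi(u)\pi(v))^{1-\rho}$. We have
\[
(m_{11}/m_{00})^K=\lambda e^\beta/R^K<1.
\]
Hence $Q(1/x)\leq Q(x)$ for $x\leq1$, and we need only consider $x\in(0,1]$. The derivative $Q'(x)$ has the sign of
\[
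k(x)=m_{01}(1-x)+m_{11}x^\rho-m_{00}x^{1-\rho}.
\]
This function is convex on $(0,1]$, since
\[
k''(x)=\rho(1-\rho)x^{-1-\rho}\big(m_{00}-m_{11}x^{2\rho-1}\big)>0.
\]
Also $k(1)<0$, and $k(x_0)=0$ by \eqref{eq:rows}. So $k$ is positive on $(0,x_0)$ and negative on $(x_0,1]$, and $Q$ is largest at $x_0$. There $f$ is constant, so $Q(x_0)=1$.

For general $J$, write the integrand as $(\psi f^\rho h^\rho)^{KJ}(fh)^{1-KJ}$. H\"older's inequality and the case just proved bound its mean by $(\E f\,\E h)^{\rho KJ+1-KJ}=(\E f\,\E h)^\sigma$.
\end{proof}

\subsection{Deleting the new edges}

\begin{lemma}\label{lem:delete}
Let $\Hh$ be an $L$-regular graph on $[N]$ containing $\G$, with $L\in\{K+1,K+2\}$. If $\beta>0$ and $0<\lambda\leq e^{-\beta}$, then $Z_\Hh(\lambda)\leq Z_\G(\lambda)$.
\end{lemma}

\vspace{5pt}

\begin{proof}
Take $\pi$ and $\psi$ from Lemma~\ref{lem:edge}, and let $X_1,\dots,X_N$ be independent with law $\pi$. For weights $J_{ij}\geq0$ on the edges of $\Hh$, define
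\[
F(J)\Equaldef\E\prod_{ij\in\mathcal{E}(\Hh)}\psi(X_i,X_j)^{KJ_{ij}}.
\]
Suppose $J=1/d$ on a $d$-regular spanning subgraph and $J=0$ elsewhere. Sharing each factor $\pi(a_i)$ equally among the $d$ edges at $i$ and using Lemma~\ref{lem:edge}(a), we get $F(J)=C^{N/2}Z(\lambda)$ for that subgraph.

Put $\Delta=1/(\sqrt K+\sqrt L)$. For a set $M\subseteq\mathcal{E}(\Hh)\setminus\mathcal{E}(\G)$, let $y_i=\sqrt K+\Delta\deg_M(i)$. Call $J$ \textit{$M$-admissible} if it vanishes outside $\mathcal{E}(\G)\cup M$ and $J_{ij}\leq1/(y_iy_j)$ on every edge. We show by induction on $|M|$ that every $M$-admissible $J$ satisfies
\begin{equation}\label{eq:claim}
F(J)\leq C^{N/2}Z_\G(\lambda).
\end{equation}
When $M$ consists of all new edges, $y_i=\sqrt L$, and the choice $J\equiv1/L$ gives the lemma.

Let $M=\emptyset$. Then $KJ_{ij}\leq1$, and Bernoulli's inequality gives
\[
F(J)\leq\E\prod_{ij\in\mathcal{E}(\G)}\big(1+KJ_{ij}\tau(X_i-p)(X_j-p)\big).
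\]
Because $p<1/2$, for every integer $s\geq1$,
\[
\E(X_i-p)^s=p(1-p)\big[(1-p)^{s-1}-(-p)^{s-1}\big]\geq0.
\]
The upper bound is thus a polynomial in the $J_{ij}$ with nonnegative coefficients. It is largest when they all equal $1/K$, where its value is $C^{N/2}Z_\G(\lambda)$.

Now let $ij\in M$ and $\sigma=1-J_{ij}/2$. Obtain $J'$ from $J$ by setting the weight of $ij$ to zero and dividing all other weights at $i$ or $j$ by $\sigma$. Obtain $J''$ by setting all weights at $i$ or $j$ to zero. Since $L-K\leq2$, we have $y_j\geq\sqrt K+\Delta\geq(\sqrt K+\sqrt L)/2$, and so
\[
\sigma y_i\geq y_i-\frac{1}{2y_j}\geq y_i-\Delta.
\]
Likewise $\sigma y_j\geq y_j-\Delta$. Hence $J'$ and $J''$ are $(M\setminus\{ij\})$-admissible.

In the product defining $F(J')$, let $f$ and $h$ collect the factors at $i$ and at $j$, and let $W$ collect the rest. Let $\E_{ij}$ denote the average over $X_i$ and $X_j$ only. With the other variables fixed, $W$ is constant, $f$ depends only on $X_i$, and $h$ only on $X_j$. Lemma~\ref{lem:edge}(b) and H\"older's inequality give
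\begin{align*}
F(J)&=\E\big[W\,\psi(X_i,X_j)^{KJ_{ij}}(fh)^\sigma\big]\\
&\leq\E\big[W\,(\E_{ij}[fh])^\sigma\big]\\
&\leq(\E[Wfh])^\sigma(\E W)^{1-\sigma}=F(J')^\sigma F(J'')^{1-\sigma}.
\end{align*}
The induction hypothesis now yields \eqref{eq:claim}.
\end{proof}

\vspace{5pt}

To finish the proof of Theorem~\ref{thm:main}, let $\lambda_d=e^{-\beta(1+d|t|)}$, so that $\lambda_L<\lambda_K<e^{-\beta}$. By \eqref{eq:gZ} and Lemma~\ref{lem:delete},
\[
\frac{1}{g(\beta,\Hh)}=Z_\Hh(\lambda_L)<Z_\Hh(\lambda_K)\leq Z_\G(\lambda_K)=\frac{1}{g(\beta,\G)}.
\]

\section{An example with non-nested networks}

The notation $g(\beta,K)$ might suggest that any two regular graphs of consecutive feasible degrees can be compared. That statement is false. Our example uses the large fluctuations of the Curie--Weiss model at its critical point \cite{EN}.

\begin{proposition}\label{prop:example}
For arbitrarily large $N$ of either parity, there are $\theta>0$, $K>N/(2\theta)$ and connected regular graphs $\G,\Hh$ on $[N]$ with $g(4,\Hh)<g(4,\G)$. Here $\G$ has degree $K$, and $\Hh$ has degree $K+1$ for even $N$ and $K+2$ for odd $N$.
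\end{proposition}

\vspace{5pt}

\begin{proof}
Take two groups of $n$ agents, with $n$ even and large, and a perfect matching between them. Let $\Hh$ consist of this matching and a clique on each group, so its degree is $n$. For $N=2n$, let $\G$ be the complete bipartite graph between the groups minus the matching, so $K=n-1$.

For $N=2n+1$, remove a second perfect matching from $\G$, so $K=n-2$. Then, in each of the two graphs, delete $d/2$ disjoint edges, where $d$ is its degree, and join their endpoints to one new agent. All these graphs are regular and connected.

Choose $t=1/(2n-6)$. Then $2t>1/K$, and $a^\star=\mathbf{0}$ on both graphs. Let $S$ and $T$ be the sums of $2a_i-1$ over the two groups. Up to $O(n)$ edges, $\G$ is complete bipartite and $\Hh$ is two cliques. Both degrees are $n+O(1)$. Hence, uniformly in $a$,
\begin{align*}
4\Phi_\G(a)&=-n+ST/n+O(1),\\
4\Phi_\Hh(a)&=-n+(S^2+T^2)/(2n)+O(1).
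\end{align*}
For a uniformly random profile, $S$ and $T$ are independent sums of $n$ independent signs. Put $D_n=\E e^{S^2/(2n)}$. Since $\cosh x\leq e^{x^2/2}$, we have $\E e^{ST/n}=\E\cosh^n(S/n)\leq D_n$. By \eqref{eq:g},
\[
\frac{g(4,\Hh)}{g(4,\G)}=\frac{\E e^{4\Phi_\G}}{\E e^{4\Phi_\Hh}}=O\Big(\frac{D_n}{D_n^2}\Big).
\]
By the central limit theorem, $\liminf D_n\geq\E\min\{e^{\xi^2/2},B\}$ for every $B>0$, where $\xi$ is standard normal. As $\E e^{\xi^2/2}=\infty$, we get $D_n\to\infty$, and the ratio tends to zero.
\end{proof}

\vspace{5pt}

\begin{remark}
For even $N$, the adjacency matrices above satisfy $\mathbf{A}_\Hh=\mathbf{P}(\mathbf{A}_\G+\mathbf{I})$, where $\mathbf{P}$ is the permutation matrix of the matching. The one-sided product in \cite[Corollary 1]{ZV} is therefore not enough for \eqref{eq:main}. It has to be read as a relabeling of rows and columns together, as it is written in \cite[Lemma 2]{WAV}.
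\end{remark}

\section{Conclusions and future work}

For positive task difficulty and $K>N/(2\theta)$, the trade-off between rationality and connectivity on nested regular networks follows from the signs of the two coefficients in \eqref{eq:count}. For negative difficulty it follows from an edge-deletion argument. Together these cover the whole parameter range of \cite[Theorem 3]{ZV}, apart from the trivial equality at $\beta=0$.

Proposition~\ref{prop:example} rules out a comparison by degree alone, but it takes $K$ close to the threshold. It would be interesting to know how large $K\theta/N$ must be for the comparison to hold for every pair of regular graphs.

\end{document}
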